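\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Tuning-free one-bit covariance estimation\\ at the minimax rate for every mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the estimation of a masked covariance matrix $M\odot\Sigma$ of a subgaussian vector in $\R^p$ from dithered one-bit samples. Dirksen and Maly bounded the operator norm error of an estimator with data-driven dithers, at the price of several logarithmic factors. We construct an estimator that uses a single bit per entry and no knowledge of the distribution, and remove all of these factors. If $\|\Sigma\|\le1$ and $\log p\lesssim\theta\lesssim n/\log^8n$, then with probability $1-e^{-\theta}$ its error is at most of order $(\|M\|_{1\to2}+\gamma(M)\sqrt\theta)/\sqrt n+\|M\|/n$, where $\gamma(M)$ is the Schur multiplier norm of the mask. This is the minimax rate for each individual mask once $n$ exceeds its column sparsity, even among estimators that see the unquantized samples. The proof rests on a comparison between subgaussian and Gaussian sample covariance matrices, which also sharpens the bound of Chen, Gittens and Tropp for unquantized subgaussian data.
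\end{abstract}

\section{Introduction}

Let $X$ be a mean-zero random vector in $\R^p$ with covariance matrix $\Sigma$. When $p$ is large compared with the number $n$ of samples, only a part of $\Sigma$ can be estimated reliably. Levina and Vershynin \cite{LV} describe this part by a \emph{mask}, a symmetric matrix $M$, and take the entry-wise product $M\odot\Sigma$ as the target. Banding and tapering are the standard examples. In sensing applications there is a second obstacle: each entry of a sample is compared with a threshold, and only the outcome is recorded. The statistician then sees $\sign(X_k+\tau_k)$, where $\tau_k$ is a random vector called the \emph{dither}.

Dirksen, Maly and Rauhut \cite{DMR} handled both obstacles with two comparisons per entry and uniform dithers, whose range must be matched to the largest variance of $X$. Dirksen and Maly \cite{DM} learn this range from the data. They draw $\tau_k,\bar\tau_k$ uniformly from $[-\tilde\lambda_k,\tilde\lambda_k]^p$ and define $\Sigma_n^{\rm adap}$ as the symmetric part of
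\[
\frac1n\sum_{k=1}^n\tilde\lambda_k^2\,\sign(X_k+\tau_k)\sign(X_k+\bar\tau_k)^T,\qquad
\tilde\lambda_k=\sqrt{C_1\log k}\;\frac1k\sum_{j=0}^{k-1}\|X_j\|_\infty .
\]
In the notation of Section~\ref{sec:notation}, their main result reads as follows.

\begin{theorem}[{\cite[Theorem 4]{DM}}]\label{thm:DM}
Let $X$ be mean-zero and $K$-subgaussian, and let the mask $M$ have entries in $[0,1]$. For suitable $C_1,C_2$ depending on $K$ and every $\theta\ge C_2\max\{\log p,\log n\}$, with probability at least $1-2e^{-\theta}$,
\[
\|M\odot(\Sigma_n^{\rm adap}-\Sigma)\|\lesssim_K\log(p)\log(n)\Big(\theta^{5/2}\frac{\|M\|_{1\to2}}{\sqrt n}\|\Sigma\|_\infty^{1/2}\|\Sigma\|^{1/2}+\theta^3\frac{\|M\|}{n}\|\Sigma\|_\infty\Big).
\]
\end{theorem}

Here the complexity of the mask is multiplied by powers of $\log p$. For a band of width $b$ and $\|\Sigma\|\simeq\|\Sigma\|_\infty$, the bound requires more than $b\log^7p$ samples, whereas $b+\log p$ unquantized samples suffice \cite{CZZ}. Quantization is not the only source of this loss: the general bound for the masked sample covariance matrix in \cite{CGT} also multiplies $b$ by a power of $\log p$. Moreover, the constant $C_1$ in the quantizer depends on $K$. Our aim is to find the correct dependence of the error on the mask, and to attain it without knowing $K$.

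\subsection{Notation}\label{sec:notation}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\simeq b$ if $a\lesssim b\lesssim a$. A subscript $K$ allows the constant to depend on $K$. We set $\sign(0)=1$. The vector $X$ is \emph{$K$-subgaussian} if $\|\langle X,x\rangle\|_{\psi_2}\le K\|\langle X,x\rangle\|_{L^2}$ for all $x$, where $\|\xi\|_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. We put $\sigma_i=\Sigma_{ii}^{1/2}$ and $\bar\sigma=\max_i\sigma_i$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|W\|_{L^q}=(\E\|W\|^q)^{1/q}$. Further, $\|\cdot\|_\infty$ is the largest absolute entry, while $\|\cdot\|_{1\to2}$ and $\|\cdot\|_{1\to1}$ are the largest $\ell_2$- and $\ell_1$-norm of a column. The diagonal matrix with diagonal $x$ is $D_x$, so that $M\odot xy^T=D_xMD_y$.

From now on a mask is any real symmetric $p\times p$ matrix $M$, with columns $m_1,\dots,m_p$. Its \emph{Schur multiplier norm} is
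\[
\gamma(M)=\max\{\|M\odot A\|:\ A=A^T\in\R^{p\times p},\ \|A\|\le1\}.
\]
For $s\in(0,\infty)^p$ and any $B\in\R^{p\times p}$, the Cauchy--Schwarz inequality applied to $\sum_{i,j}(x_iM_{ij}s_j)(B_{ij}y_j/s_j)$ gives
\begin{equation}\label{eq:CS}
\|M\odot B\|\le\|D_sM\|_{1\to2}\,\|BD_s^{-1}\|_{1\to2}.
\end{equation}
In particular $\|M\|_\infty\le\gamma(M)\le\|M\|_{1\to2}$. We also use Schur's inequality $\|P\odot B\|\le\|B\|\max_iP_{ii}$ for $P\succeq0$.

\subsection{Organization}

Section~\ref{sec:main} contains the estimator and the theorems, and Section~\ref{sec:examples} evaluates them for three masks. Earlier work is discussed in Section~\ref{sec:related}. The upper bounds are proved in Section~\ref{sec:proofs} and the lower bound in Appendix~\ref{sec:lower}.

\section{Main results}\label{sec:main}

We first define a quantizer whose output can be decoded without bias, and bound the error of the resulting estimator in Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} then shows that the bound is optimal for each mask.

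\subsection{Heavy-tailed dithering}

Let $\zeta_{ki}$ be i.i.d.\ random variables, independent of the data, with density
\[
f(t)=\frac1{2(e+|t|)\log^2(e+|t|)},\qquad t\in\R.
\]
To \emph{quantize $X_{ki}$ at scale $\lambda>0$} means to record the single bit $\sign(X_{ki}+\lambda\zeta_{ki})$. From this bit we compute
\[
Y_{ki}=\frac{\lambda}{2f(\zeta_{ki})}\big(\sign(X_{ki}+\lambda\zeta_{ki})-\sign(\zeta_{ki})\big),\qquad V_{ki}=2\lambda|\zeta_{ki}Y_{ki}|.
\]
Thus $Y_{ki}=\sign(X_{ki})\lambda/f(\zeta_{ki})$ if $-\lambda\zeta_{ki}$ lies between $0$ and $X_{ki}$, and $Y_{ki}=0$ otherwise. Integrating over the dither, we find
\begin{equation}\label{eq:unbiased}
\E_\zeta Y_{ki}=X_{ki},\quad \E_\zeta|Y_{ki}|=|X_{ki}|,\quad\E_\zeta V_{ki}=X_{ki}^2,\quad |Y_{ki}|\le\frac{\lambda}{f(X_{ki}/\lambda)},\quad V_{ki}\le2|X_{ki}Y_{ki}|.
\end{equation}

We use $2n$ independent copies $X_{-n+1},\dots,X_n$ of $X$. The first $n$ serve to choose the scales by bisection. Let $J=\lceil\log_2\log_2(4p^2)\rceil$, and take from these samples $J+1$ consecutive blocks of length $\ell=\lfloor n/(J+1)\rfloor$.
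\begin{enumerate}
\item Let $\bar\lambda$ be the average of $\|X_k\|_\infty$ over the first block. If $\bar\lambda=0$, return the zero matrix. Otherwise set $\lambda_i^-=\bar\lambda/(4p^2)$ and $\lambda_i^+=\bar\lambda$ for all $i$.
\item In each of the next $J$ blocks, quantize coordinate $i$ at scale $\lambda=(\lambda_i^-\lambda_i^+)^{1/2}$. If the average of $|Y_{ki}|$ over the block is at least $\lambda$, replace $\lambda_i^-$ by $\lambda$. Otherwise replace $\lambda_i^+$ by $\lambda$.
\item Let $\lambda_i$ be the final value of $\lambda_i^+$. Quantize coordinate $i$ of $X_1,\dots,X_n$ at scale $\lambda_i$, and define $\hat\Sigma_n$ by
\[
(\hat\Sigma_n)_{ij}=\frac1n\sum_{k=1}^nY_{ki}Y_{kj}\quad(i\ne j),\qquad(\hat\Sigma_n)_{ii}=\frac1n\sum_{k=1}^nV_{ki}.
\]
\end{enumerate}

\begin{remark}
The procedure depends only on $n$ and $p$, and each threshold is determined before the sample to which it is applied arrives. As in Theorem~\ref{thm:DM}, the only unquantized measurements are norms $\|X_k\|_\infty$. Besides the bits, just the number $\bar\lambda$ has to be stored. In contrast to \cite{DM}, the sample size is fixed in advance and the decoder uses the values $\zeta_{ki}$. These do not depend on the data and can be shared beforehand.
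\end{remark}

To state our main result, put
\[
\cE(\theta)=\frac{\|D_\sigma M\|_{1\to2}\|\Sigma\|^{1/2}}{\sqrt n}+\frac{\|D_\sigma MD_\sigma\|}{n}+\rho\sqrt{\frac\theta n},\qquad
\rho=\min\Big\{\gamma(M)\|\Sigma\|,\ \|M\|_{1\to2}\|\Sigma\|_\infty^{1/2}\|\Sigma\|^{1/2}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $X$ be mean-zero and $K$-subgaussian, and let $M$ be a mask. Suppose that $\theta\ge\log(8p)$, $n\ge3$ and $n\ge C\theta\log^8n$, where $C$ depends only on $K$. Then, with probability at least $1-e^{-\theta}$,
\[
\|M\odot(\hat\Sigma_n-\Sigma)\|\lesssim_K\cE(\theta)\le\frac{\|M\|_{1\to2}}{\sqrt n}\|\Sigma\|_\infty^{1/2}\|\Sigma\|^{1/2}+\frac{\|M\|}{n}\|\Sigma\|_\infty+\rho\sqrt{\frac\theta n}.
\]
If $X$ is Gaussian, then $\gamma(M)$ can be replaced by $\|M\|_\infty$ in the definition of $\rho$.
\end{theorem}

The first two terms on the right are those of Theorem~\ref{thm:DM} with every factor $\log p$, $\log n$ and $\theta$ deleted. Up to a constant depending on $K$, the whole bound is smaller than that of Theorem~\ref{thm:DM} by a factor of at least $\theta^2\log(p)\log(n)$, for every $M$ and $\Sigma$. We make no claim for $n<C\theta\log^8n$. In that range the zero matrix already satisfies the bound of Theorem~\ref{thm:DM}, because $\theta^{5/2}\gtrsim_K\sqrt n$ and, by \eqref{eq:CS}, $\|M\odot\Sigma\|\le\|M\|_{1\to2}\|\Sigma\|_\infty^{1/2}\|\Sigma\|^{1/2}$.

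The proof starts from the sample covariance matrix $\Sigma_n=\frac1n\sum_{k=1}^nX_kX_k^T$ and the split
\begin{equation}\label{eq:split}
M\odot(\hat\Sigma_n-\Sigma)=M\odot(\Sigma_n-\Sigma)+M\odot(\hat\Sigma_n-\Sigma_n).
\end{equation}
Matrix Bernstein and Rosenthal inequalities multiply $\|M\|_{1\to2}$ by $\sqrt{\log p}$, so they do not suffice even for the first term. We prove the following bound for it, which may be useful apart from quantization.

\begin{theorem}\label{thm:sample}
Let $X$ be mean-zero and $K$-subgaussian, and let $M$ be a mask. For $\log(8p)\le q\le n$,
\[
\|M\odot(\Sigma_n-\Sigma)\|_{L^q}\lesssim K^2\cE(q).
\]
\end{theorem}

The idea is as follows. By results of van Handel \cite{vH} and of Hua, Song and Tudose \cite{HST}, after scaling and approximation we have $X=\E(G|X)$, where $G$ is Gaussian and is uniformly log-concave conditionally on $X$. Then
\[
XX^T=\E(GG^T|X)-\Cov(G|X).
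\]
Jensen's inequality reduces the first matrix to the Gaussian case. The second has bounded operator norm, so the mask costs at most $\gamma(M)$ on it. We use the same coupling for the quantization noise in \eqref{eq:split}. There the additional difficulty is that the size of the noise depends on the sample and grows faster than linearly in it.

\subsection{Optimality for every mask}

Let $\mathcal P$ be the class of mean-zero $3$-subgaussian distributions on $\R^p$ with $\frac12I\preceq\Sigma\preceq\frac32I$. For $M\ne0$ let $d(M)=\|M\|_{1\to1}^2/\|M\|_{1\to2}^2$. This is at most the largest number of nonzero entries in a column.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M\neq0$ be a mask, $n\ge d(M)$ and $2\le\theta\le n$. For every, possibly randomized, estimator $T$ based on $n$ unquantized samples there is a distribution in $\mathcal P$ such that
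\[
\bP\Big(\|T-M\odot\Sigma\|\ge c\,\frac{\|M\|_{1\to2}+\gamma(M)\sqrt\theta}{\sqrt n}\Big)>e^{-\theta}.
\]
If $\gamma(M)$ is replaced by $\|M\|_\infty$, the distribution can be taken to be Gaussian.
\end{theorem}

For $n\ge d(M)$ we have $\|M\|\le\|M\|_{1\to1}\le\sqrt n\|M\|_{1\to2}$. Hence, whenever both theorems apply, the minimax error over $\mathcal P$ at confidence $1-e^{-\theta}$ equals $(\|M\|_{1\to2}+\gamma(M)\sqrt\theta)/\sqrt n$ up to absolute constants, with or without quantization.

\section{Examples}\label{sec:examples}

In this section the assumptions of Theorem~\ref{thm:main} are in force.

\emph{Tapering.} For an integer $b\geq 1$, the matrix $F_b=((1-|i-j|/b)_+)_{i,j}$ is positive semidefinite with unit diagonal. The tapering mask of \cite{CZZ} is $M=2F_{2b}-F_b$. Its entries lie in $[0,1]$ and equal $1$ for $|i-j|\le b$. We have $\gamma(M)\le3$ by Schur's inequality, and $\|M\|_{1\to2}^2,\|M\|\le3b$. For $b\le n$ the error is therefore $\lesssim_K\|\Sigma\|\sqrt{(b+\theta)/n}$. Suppose that $\|\Sigma\|\le1$ and $\max_j\sum_{i:|i-j|>b}|\Sigma_{ij}|\le b^{-\beta}$ for some $\beta>0$ and all $b$. Taking $b=\lceil n^{1/(2\beta+1)}\rceil$ gives
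\[
\|M\odot\hat\Sigma_n-\Sigma\|\lesssim_Kn^{-\beta/(2\beta+1)}+\sqrt{\log(8p)/n}
\]
with probability $1-1/(8p)$. For $p\ge n^{1/(2\beta+1)}$ this is the optimal unquantized rate of \cite{CZZ}.

\emph{No mask.} For the all-ones matrix $\mathbf 1$ we have $\gamma(\mathbf 1)=1$. With $\mathrm r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$ we obtain
\[
\|\hat\Sigma_n-\Sigma\|\lesssim_K\|\Sigma\|\Big(\sqrt{\frac{\mathrm r(\Sigma)+\theta}{n}}+\frac{\mathrm r(\Sigma)}n\Big).
\]
This improves \cite[Theorem 7]{DM}, and it does not need the unquantized entry-wise statistics used there.

\emph{A Hadamard mask.} Let $H$ be a symmetric Hadamard matrix of order $d$ with $4\le d\le n$, and let $M=(\mathbf 1+H)/2$, padded with zeros. Since $M\odot H=M$, we have $\gamma(M)\ge\|M\|/\sqrt d\ge(\sqrt d-1)/2$. The minimax error is thus of order $\sqrt{d\theta/n}$ over $\mathcal P$, but of order $\sqrt{(d+\theta)/n}$ over its Gaussian members. The distinction between the two cases in Theorem~\ref{thm:main} is therefore necessary.

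\section{Related work}\label{sec:related}

\subsection{Quantized covariance estimation}

The closest results are those of \cite{DMR,DM}. The bound in \cite[Theorem 4]{DMR} assumes that $\|\Sigma\|_\infty$ and $K$ are known. It multiplies the two mask terms by $\sqrt\theta\log n$ and $\theta\log n$, respectively. Chen and Ng \cite{CN} treat the unmasked problem with two bits per entry and triangular dithers. Their leading term is $\|\Sigma\|\sqrt{\mathrm r(\Sigma)\log^2(np)/n}$, and they need either a pass over all unquantized samples or a constant depending on $K$. Unknown sparsity patterns and heavy tails are studied in \cite{CWNW}.

The expectation identities in \eqref{eq:unbiased} are not new. Weighting a binary response by the inverse density of its threshold underlies Lewbel's special regressor method \cite{Lew}; see also \cite{LML}. Searching for a range with one-bit queries is also a familiar device. Lau and Scarlett \cite{LS} use adaptive thresholds for order-optimal estimation of a scalar mean, including adaptation to an unknown scale.

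\subsection{Masked covariance matrices and Gaussian comparison}

Levina and Vershynin \cite{LV} treated general masks for Gaussian samples. Chen, Gittens and Tropp \cite{CGT} reduced the logarithmic factors and allowed general distributions. For subgaussian samples their two mask terms carry the factors $\sqrt{\log p}$ and $\log(p)\log(np)$. Sharp bounds for particular masks appear in \cite{CZZ,KL}.

An additive logarithm was obtained by Bandeira and van Handel \cite{BvH} for matrices with independent entries, and Lemma~\ref{lem:series} is a bound of this type. Its proof uses creation and annihilation operators on polynomials. This approach to matrix concentration is developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}, and we claim no novelty for it. Likewise, the coupling in Lemma~\ref{lem:coupling} is taken from \cite{vH,HST}. Our contribution on this side is its application to masked quadratic expressions and to the quantization noise.

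\section{Proofs}\label{sec:proofs}

We control the scales in Section~\ref{sec:scales}, collect Gaussian estimates in Section~\ref{sec:gauss}, and prove Theorem~\ref{thm:sample} in Section~\ref{sec:sample}. Section~\ref{sec:noise} treats the quantization noise, and Section~\ref{sec:final} assembles the proof of Theorem~\ref{thm:main}. The case $\Sigma=0$ is trivial and the procedure is equivariant under scaling, so \emph{we assume $\|\Sigma\|=1$}.

We use without comment that $\|\max_{j\le N}|\xi_j|\|_{L^t}\le e\max_j\|\xi_j\|_{L^t}$ for $t\ge\log N$. We also need three standard facts, in which $t\ge2$.

\emph{Contraction.} Let $\xi_j$ be independent and centered with $|\xi_j|\le c_j$, let $\eps_j$ be independent random signs, and let $g_j$ be independent standard Gaussians. For vectors $v_j$ in a normed space,
\begin{equation}\label{eq:contr}
\Big\|\sum_j\xi_jv_j\Big\|_{L^t}\le\Big\|\sum_j\eps_jc_jv_j\Big\|_{L^t}\lesssim\Big\|\sum_jg_jc_jv_j\Big\|_{L^t}.
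\end{equation}

\emph{The Maurey--Pisier inequality} \cite[Theorem 2.2]{Pis}. Let $G,G'$ be i.i.d.\ centered Gaussian vectors, and let $F$ be a locally Lipschitz map of polynomial growth into a finite-dimensional normed space. Then
\begin{equation}\label{eq:MP}
\|F(G)\|_{L^t}\le\|\E F(G)\|+\tfrac\pi2\|F'(G)G'\|_{L^t}.
\end{equation}
For real $F$ and standard $G$, the last term is $\lesssim\sqrt t\,\|\nabla F(G)\|_{L^t}$. We call this special case Gaussian concentration.

\emph{The matrix Rosenthal inequality} \cite[Theorem A.1]{CGT}. For independent positive semidefinite matrices $P_k$ of order at most $p$, and $t\ge\log(8p)$,
\begin{equation}\label{eq:Ros}
\Big\|\,\big\|\textstyle\sum_kP_k\big\|^{1/2}\Big\|_{L^t}\lesssim\big\|\sum_k\E P_k\big\|^{1/2}+\sqrt t\,\big\|\max_k\|P_k\|^{1/2}\big\|_{L^t}.
\end{equation}

\subsection{Control of the scales}\label{sec:scales}

\begin{lemma}\label{lem:scales}
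Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-e^{-2\theta}$ we have $\bar\lambda>0$ and $\sigma_i\lesssim_K\lambda_i\lesssim_K\max\{\sigma_i,\bar\sigma/p\}$ for all $i$.
\end{lemma}

\begin{proof}
Call an event \emph{likely} if it fails with probability at most $2e^{-c\ell}$, where $c>0$ depends only on $K$. By the Paley--Zygmund inequality, $\bP(|X_{ki}|\ge\sigma_i/2)\ge\kappa$ for some $\kappa=\kappa(K)>0$. Applying Hoeffding's inequality to these events, for a coordinate of largest variance, shows that $\bar\lambda\ge\kappa\bar\sigma/4$ is likely. Since $\|X\|_\infty$ has $\psi_2$-norm $\lesssim K\bar\sigma\sqrt{\log(2p)}$, the bound $\bar\lambda\lesssim_K\bar\sigma\sqrt{\log(2p)}$ is likely as well.

Now consider a block in which coordinate $i$ is quantized at scale $\lambda$, and condition on the earlier blocks. Suppose that $\lambda\ge2\sigma_i$. By \eqref{eq:unbiased}, $\E|Y_{ki}|\le\lambda/2$, and $|Y_{ki}|\lesssim\lambda+X_{ki}^2/\lambda$ has subexponential norm $\lesssim_K\lambda$. By Bernstein's inequality, the block average is likely to be less than $\lambda$. Suppose instead that $\lambda\le\kappa\sigma_i/4$. The variable $|Y_{ki}|1_{\{|\zeta_{ki}|\le2/\kappa\}}$ is bounded by $\lambda/f(2/\kappa)$, and its mean is $\E\min\{|X_{ki}|,2\lambda/\kappa\}\ge2\lambda$. By Hoeffding's inequality, the block average is likely to be at least $\lambda$.

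Since $J+1\lesssim\log\theta\le\log n$, we have $\ell\gtrsim C\theta$. For large $C$, these at most $pJ+2$ events hold simultaneously with probability at least $1-e^{-2\theta}$. In that case $\lambda_i^-$ is only ever replaced by numbers below $2\sigma_i$, and $\lambda_i^+$ only by numbers above $\kappa\sigma_i/4$. Each block halves $\log(\lambda_i^+/\lambda_i^-)$, so in the end $\lambda_i^+\le2\lambda_i^-$. Hence $\kappa\sigma_i/4\le\lambda_i\le2\max\{2\sigma_i,\bar\lambda/(4p^2)\}$.
\end{proof}

\subsection{Gaussian estimates}\label{sec:gauss}

Until the end of Section~\ref{sec:noise}, fix $s\in(0,1]^p$ with $s_i\ge\sigma_i$, and put
\[
S=D_s,\qquad\nu=\|SM\|_{1\to2},\qquad w=\|SMS\|,\qquad\rho_0=\min\{\|M\|_\infty,\nu\}.
\]
Call a covariance matrix $\Gamma$ \emph{admissible} if $\|\Gamma\|\le1$ and $\Gamma_{ii}\le s_i^2$ for all $i$. Both $\Sigma$ and $S^2$ are admissible. Column $j$ of $\Sigma^{1/2}A\Sigma^{1/2}$ has norm at most $s_j\|A\|$, so \eqref{eq:CS} gives, for symmetric $A$,
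\begin{equation}\label{eq:schur}
\|M\odot(\Sigma^{1/2}A\Sigma^{1/2})\|\le\min\{\gamma(M),\nu\}\|A\|.
\end{equation}

For $U_1,\dots,U_n\in\R^p$ and an array $b=(b_{ki})_{k\le n,i\le p}$ of vectors in some $\R^d$, let $W(U,b)=\sum_{k,i}U_{ki}e_ib_{ki}^T$ and
\[
\alpha_1(b)=\Big\|\sum_{k,i}s_i^2b_{ki}b_{ki}^T\Big\|^{1/2},\quad
\alpha_2(b)=\max_i\Big(\sum_k\|b_{ki}\|^2\Big)^{1/2},\quad
\alpha_3(b)=\max_i\Big\|\sum_kb_{ki}b_{ki}^T\Big\|^{1/2}.
\]
We have $\max_{k,i}\|b_{ki}\|\le\alpha_3\le\alpha_2$. None of the $\alpha_j$ increases if each $b_{ki}$ is multiplied by a number in $[-1,1]$.

\begin{lemma}\label{lem:series}
Let $G_1,\dots,G_n$ be i.i.d.\ $N(0,\Gamma)$ with $\Gamma$ admissible. For $q\ge\log(8p)$,
\[
\|W(G,b)\|_{L^q}\lesssim\alpha_1(b)+\alpha_2(b)+\sqrt q\,\alpha_3(b).
\]
\end{lemma}

\begin{proof}
Let $Q=\Gamma^{1/2}$. We may write $W=W(G,b)=\sum_\beta g_\beta A_\beta$ with independent standard Gaussians $g_\beta$, where $\beta=(k,j)$ and $A_{(k,j)}=\sum_iQ_{ij}e_ib_{ki}^T$. Then
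\[
\sum_\beta A_\beta^TA_\beta=\sum_{k,i}\Gamma_{ii}b_{ki}b_{ki}^T,\qquad\sum_\beta A_\beta A_\beta^T=\Big(\sum_k\langle b_{ki},b_{kj}\rangle\Big)_{i,j}\odot\Gamma .
\]
The first matrix has norm at most $\alpha_1^2$. The second has norm at most $\alpha_2^2$, by Schur's inequality.

Given vectors $v_\beta$, put $\tilde v_{ki}=\sum_jQ_{ij}v_{(k,j)}$, so that $\sum\|\tilde v_{ki}\|^2\le\sum\|v_\beta\|^2$. If $v_\beta\in\R^d$, then
\[
\sum_{\beta,\beta'}\langle A_\beta v_{\beta'},A_{\beta'}v_\beta\rangle=\sum_{i,k,l}\langle b_{ki},\tilde v_{li}\rangle\langle b_{li},\tilde v_{ki}\rangle\le\sum_{i,k,l}\langle b_{ki},\tilde v_{li}\rangle^2\le\alpha_3^2\sum_\beta\|v_\beta\|^2 .
\]
If $v_\beta\in\R^p$, put $y_{ij}=\sum_k(\tilde v_{ki})_jb_{ki}$. Then
\[
\sum_{\beta,\beta'}\langle A_\beta^Tv_{\beta'},A_{\beta'}^Tv_\beta\rangle=\sum_{i,j}\langle y_{ij},y_{ji}\rangle\le\sum_{i,j}\|y_{ij}\|^2\le\alpha_3^2\sum_\beta\|v_\beta\|^2 .
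\]
Adding the two bounds shows that the same inequality holds for the symmetric matrices $\tilde A_\beta=\big(\begin{smallmatrix}0&A_\beta\\A_\beta^T&0\end{smallmatrix}\big)$.

Consider $\R^{p+d}$-valued polynomials in $(g_\beta)$ with the $L^2$ inner product. The adjoint of $\partial_\beta$ is $\partial_\beta^*=g_\beta-\partial_\beta$, and $\partial_{\beta'}\partial_\beta^*=\partial_\beta^*\partial_{\beta'}+\delta_{\beta\beta'}$. Multiplication by $\tilde W=\sum g_\beta\tilde A_\beta$ equals $T+T^*$, where $T=\sum\tilde A_\beta\partial_\beta^*$. If $F$ has degree at most $t$, its Hermite expansion gives $\sum\|\partial_\beta F\|_{L^2}^2\le t\|F\|_{L^2}^2$. Therefore
\[
\|TF\|_{L^2}^2=\sum_\beta\|\tilde A_\beta F\|_{L^2}^2+\E\sum_{\beta,\beta'}\langle\tilde A_\beta\partial_{\beta'}F,\tilde A_{\beta'}\partial_\beta F\rangle\le\alpha^2\|F\|_{L^2}^2,\qquad\alpha^2:=\alpha_1^2+\alpha_2^2+t\alpha_3^2 .
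\]
As $T^*$ lowers the degree, also $\|T^*F\|_{L^2}^2=\E\langle F,TT^*F\rangle\le\alpha\|F\|_{L^2}\|T^*F\|_{L^2}$. So $\|\tilde WF\|_{L^2}\le2\alpha\|F\|_{L^2}$. Iterating from the constant polynomials $e_1,\dots,e_p$, we obtain
\[
\E\|W\|^{2t}\le\E\tr(WW^T)^t=\sum_{i=1}^p\|\tilde W^te_i\|_{L^2}^2\le p(2\alpha)^{2t}.
\]
Take $t=\lceil q/2\rceil$.
\end{proof}

We record two special cases. First, applying the lemma to the single Gaussian vector $(G_1,\dots,G_n)\in\R^{np}$ gives, for $r\ge\log(8np)$,
\begin{equation}\label{eq:diag}
\Big\|\,\big\|\textstyle\sum_{k,i}G_{ki}^2b_{ki}b_{ki}^T\big\|^{1/2}\Big\|_{L^r}\lesssim\alpha_1(b)+\sqrt r\max_{k,i}\|b_{ki}\|.
\end{equation}
Second, for $p\times p$ matrices $B_1,\dots,B_n$, write $[B_k]$ for the $p\times np$ matrix $(B_1\ \cdots\ B_n)$. Then $[D_{U_k}B_k]=W(U,b)$ with $b_{ki}=e_k\otimes B_k^Te_i$, and
\begin{equation}\label{eq:block}
\alpha_1=\max_k\|SB_k\|,\qquad\alpha_2=\max_i\Big(\sum_k\|B_k^Te_i\|^2\Big)^{1/2},\qquad\alpha_3=\max_{k,i}\|B_k^Te_i\|.
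\end{equation}
For $B_k=MS$ these three numbers are $w$, $\sqrt n\,\nu$ and $\nu$.

\begin{lemma}\label{lem:gauss}
Let $G_1,\dots,G_n$ be i.i.d.\ $N(0,\Sigma)$. For all $n\ge1$ and $q\ge\log(8p)$,
\[
\Big\|\sum_kM\odot(G_kG_k^T-\Sigma)\Big\|_{L^q}\lesssim w+\sqrt{n+q}\,(\nu+\sqrt q\,\rho_0).
\]
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$. By Jensen's inequality we may replace $\Sigma$ by $G_k'G_k'^T$. By rotation invariance, $G_kG_k^T-G_k'G_k'^T$ has the law of $G_kG_k'^T+G_k'G_k^T$. Hence the left side is at most $2\|W(G,b)\|_{L^q}$ with $b_{ki}=m_i\odot G_k'$, and we apply Lemma~\ref{lem:series} conditionally on $G'$.

Since $\alpha_1(b)=\|[D_{G_k'}MS]\|$, Lemma~\ref{lem:series} and \eqref{eq:block} give $\|\alpha_1(b)\|_{L^q}\lesssim w+\sqrt{n+q}\,\nu$. For fixed $i$, the $b_{ki}$ are i.i.d.\ Gaussian vectors whose covariance $D_{m_i}\Sigma D_{m_i}$ has trace at most $\nu^2$ and norm at most $\rho_0^2$. The matrix with these columns has expected Frobenius norm at most $\sqrt n\,\nu$. By Chevet's inequality, its expected operator norm is $\lesssim\nu+\sqrt n\rho_0$. Gaussian concentration now yields $\|\alpha_2(b)\|_{L^q}\lesssim\sqrt n\,\nu+\sqrt q\rho_0$ and $\|\alpha_3(b)\|_{L^q}\lesssim\nu+\sqrt{n+q}\,\rho_0$.
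\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}\label{sec:sample}

Let $g$ be a standard Gaussian vector in $\R^p$ and let $\cF$ be a $\sigma$-algebra on the same probability space. Call $(g,\cF)$ \emph{regular} if, for every real $C^1$ function $F$ of polynomial growth,
\begin{equation}\label{eq:poincare}
\Var(F(g)\,|\,\cF)\le\E\big(\|\nabla F(g)\|^2\,\big|\,\cF\big).
\end{equation}
The trivial $\sigma$-algebra gives a regular pair, by the Gaussian Poincar\'e inequality.

\begin{lemma}\label{lem:coupling}
There is an absolute constant $C_0$ such that $\bar X=X/(C_0K)$ is the limit, in every $L^q$ with $q<\infty$, of a sequence of random vectors each of which has the law of $\Sigma^{1/2}\E(g|\cF)$ for some regular pair $(g,\cF)$.
\end{lemma}

\begin{proof}
Write $Z\preceq_{\rm cx}Z'$ if $\E F(Z)\le\E F(Z')$ for all convex $F$. We use two results on a centered random vector $Z$ in $\R^p$.
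\begin{itemize}
\item \cite[Theorem 1.1]{vH}: If $\bP(|\langle Z,v\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $v$ and $t\ge0$, then $Z\preceq_{\rm cx}cg$ for an absolute constant $c$.
\item \cite[Proposition 3.3]{HST}: If $Z$ takes finitely many values and $Z\preceq_{\rm cx}(1-\epsilon)g$ for some $\epsilon\in(0,1)$, then $Z$ and $g$ can be coupled so that $\E(g|Z)=Z$ and each conditional law of $g$ given $Z$ has a smooth, positive, log-concave density with respect to the standard Gaussian measure.
\end{itemize}
In the second statement the pair $(g,\sigma(Z))$ is regular, by the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}.

Using the pseudo-inverse of $\Sigma^{1/2}$, write $X=\Sigma^{1/2}X^\circ$ with $X^\circ$ centered and $\|\langle X^\circ,v\rangle\|_{\psi_2}\le K\|v\|$. By the first result, $Z=X^\circ/(C_0K)\preceq_{\rm cx}g/2$ for $C_0=2c$. Take the conditional expectations of $Z$ along an increasing sequence of finite $\sigma$-algebras generating $\sigma(Z)$. They converge to $Z$ in every $L^q$, and by Jensen's inequality they are $\preceq_{\rm cx}g/2$. Apply the second result to each of them.
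\end{proof}

We will bound $L^q$-norms of continuous functions of $\bar X_1,\dots,\bar X_n$ of polynomial growth. Such bounds pass to the limit in Lemma~\ref{lem:coupling}. In proving them we may therefore assume that
\begin{equation}\label{eq:model}
\bar X_k=\E(G_k|\cF_k),\qquad G_k=\Sigma^{1/2}g_k,
\end{equation}
where the $(g_k,\cF_k)$ are independent copies of a regular pair. For a function of $g_k$, conditioning on $\cF_k$ is the same as conditioning on all of $\cF_1,\dots,\cF_n$.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Assume \eqref{eq:model} and let $B_k=\Cov(g_k|\cF_k)$. These matrices are independent, and $0\preceq B_k\preceq I$ by \eqref{eq:poincare}. The matrix Hoeffding inequality \cite{Tro} gives $\|\sum_k(B_k-\E B_k)\|_{L^q}\lesssim\sqrt{nq}$. Moreover,
\[
\bar X_k\bar X_k^T-\E\bar X_k\bar X_k^T=\E(G_kG_k^T-\Sigma\,|\,\cF_k)-\Sigma^{1/2}(B_k-\E B_k)\Sigma^{1/2}.
\]
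Sum over $k$ and apply the mask. We use Jensen's inequality and Lemma~\ref{lem:gauss} for the first part, and \eqref{eq:schur} for the second. Since $q\le n$,
\[
\Big\|\sum_kM\odot(\bar X_k\bar X_k^T-\E\bar X_k\bar X_k^T)\Big\|_{L^q}\lesssim w+\sqrt n\,\nu+\sqrt{nq}\,\min\{\gamma(M),\nu\}.
\]
Multiply by $(C_0K)^2/n$ and let $s_i\downarrow\sigma_i$.
\end{proof}

\subsection{Control of the quantization noise}\label{sec:noise}

In this subsection $n\ge3$, $q\ge\log(8p)$ and $q\log^8n\le n$. Put $L=\log^2n$ and $r=q+\log n$. Then $r\ge\log(8np)$ and $rL^2\lesssim\sqrt{nq}$, and
\begin{equation}\label{eq:budget}
\sqrt r\,L^2\lesssim\sqrt n,\qquad\sqrt r\,L^2(\nu+\sqrt r\rho_0)\lesssim\Delta:=w+\sqrt n\,\nu+\sqrt{nq}\,\rho_0 .
\end{equation}
The size of the noise will be measured by
\[
\phi(t)=1+\int_0^{|t|}\log^2(1+u)\,du,\qquad z(x)=\big(s_i\phi(x_i/s_i)\big)_{i\le p}.
\]
The function $\phi$ is even, convex and $C^1$. It satisfies
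\[
1+|t|\lesssim\phi(t)\simeq1/f(t),\quad\phi(2t)\lesssim\phi(t),\quad|\phi'(t)|\le|t|,\quad\phi(t)\le(1+|\phi'(t)|)(1+|t|).
\]
Let $\eps_k,\eps_k'\in\{-1,1\}^p$ be uniformly distributed, independent of each other and of everything else. We treat two cases at once: either $u_k(x)=x$ for all $k$, or $u_k(x)=\eps_k\odot z(x)$ for all $k$. For random matrices $B_1,\dots,B_n$ independent of $\eps'$, put
\[
\cN(B_k)=\Big\|\sum_kD_{\eps_k'}(M\odot B_k)\Big\|_{L^q}.
\]
Our goal is the following estimate.

\begin{lemma}\label{lem:noise}
In both cases, $\cN\big(z(\bar X_k)u_k(\bar X_k)^T\big)\lesssim\Delta$.
\end{lemma}

We prepare its proof with three lemmas on Gaussian samples. Let $G_k$ be i.i.d.\ $N(0,\Sigma)$ and $U_k=u_k(G_k)$. Put $\eta_{ki}=G_{ki}/\sigma_i$, with $\eta_{ki}=0$ if $\sigma_i=0$, and $a_{ki}=1+|\phi'(G_{ki}/s_i)|$. The Jacobians of $z$ and $u_k$ at $G_k$ are diagonal, with entries bounded in absolute value by $a_{ki}$. Furthermore,
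\begin{equation}\label{eq:pointwise}
s_ia_{ki}\le s_i+|G_{ki}|,\qquad|U_{ki}|\le a_{ki}(s_i+|G_{ki}|),\qquad|U_{ki}|\lesssim s_i\phi(\eta_{ki}).
\end{equation}
Let $a_*=\max_{k,i}a_{ki}$, $N=\max_{k,i}\|m_i\odot G_k\|$ and $R=\max_{i,j}(\sum_ka_{ki}^2\phi(\eta_{kj})^2)^{1/2}$. We claim that
\begin{equation}\label{eq:moments}
\|a_*\|_{L^{2r}}\lesssim L,\qquad\|N\|_{L^{2r}}\lesssim\nu+\sqrt r\rho_0,\qquad\|R\|_{L^r}\lesssim\sqrt n .
\end{equation}
Indeed, $\log(e+x)\le\log n+x/n$, so $\chi=\log(e+\max_{k,i}|\eta_{ki}|)$ satisfies $\|\chi\|_{L^{4r}}\lesssim\log n$. Since $a_*\lesssim\chi^2$, the first bound follows. The second is Gaussian concentration. For the third, let $\Psi(t)=(1+|t|)\log^4(e+|t|)$, so that $a_{ki}\phi(\eta_{kj})\lesssim\Psi(\eta_{ki})+\Psi(\eta_{kj})$. The function $(\sum_k\Psi(\eta_{ki})^2)^{1/2}$ of $(\eta_{ki})_k$ has mean $\lesssim\sqrt n$ and gradient of norm $\lesssim\chi^4$. Its $L^r$-norm is therefore $\lesssim\sqrt n+\sqrt rL^2\lesssim\sqrt n$.

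The first lemma shows that the superlinear growth of $\phi$ affects only the last term in Lemma~\ref{lem:series}.

\begin{lemma}\label{lem:linear}
For every deterministic array $b$,
\[
\|W(U,b)\|_{L^r}\lesssim\alpha_1(b)+\alpha_2(b)+\sqrt r\,L\,\alpha_3(b).
\]
The same holds if the covariance of the $G_k$ is any admissible matrix.
\end{lemma}

\begin{proof}
The bounds in \eqref{eq:pointwise} and \eqref{eq:moments} use only admissibility. By Lemma~\ref{lem:series}, it suffices to treat $U_k=\eps_k\odot z(G_k)$. Apply \eqref{eq:MP} conditionally on $\eps$. Since $\E z(G_k)_i\lesssim s_i$, the mean term is bounded by \eqref{eq:contr} and Lemma~\ref{lem:series} with $\Gamma=S^2$. By Lemma~\ref{lem:series}, applied conditionally on $(G,\eps)$, the derivative term is at most a constant times the $L^r$-norm of $\alpha_1(b')+\alpha_2(b')+\sqrt r\alpha_3(b')$, where $b_{ki}'=a_{ki}b_{ki}$. Insert $a_{ki}\le1+|G_{ki}|/s_i$. Then \eqref{eq:diag} for $j=1$, and Gaussian concentration for $j=2$, give
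\[
\|\alpha_j(b')\|_{L^r}\lesssim\alpha_j(b)+\sqrt r\max_{k,i}\|b_{ki}\|.
\]
Finally, $\alpha_3(b')\le a_*\alpha_3(b)$.
\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $h_{ki}$ be random variables with $|h_{ki}|\le a_{ki}$. Let $G_k''$ be i.i.d.\ centered Gaussian vectors with admissible covariance, independent of $(G,\eps,h)$. Then
\[
\Big\|\sum_kD_{G_k''}D_{h_k}MD_{U_k}\Big\|_{L^q}\lesssim\Delta .
\]
\end{lemma}

\begin{proof}
Put $b_{ki}=a_{ki}\,m_i\odot U_k$. By Lemma~\ref{lem:series}, applied conditionally, it suffices to bound the $L^r$-norms of $\alpha_1(b)$, $\alpha_2(b)$ and $\sqrt q\,\alpha_3(b)$ by a multiple of $\Delta$. By \eqref{eq:pointwise} we have $\alpha_2(b)\lesssim\nu R$, so $\|\alpha_2(b)\|_{L^r}\lesssim\sqrt n\,\nu$.

\emph{The term $\alpha_3$.} Fix $i$. The matrix with columns $b_{1i},\dots,b_{ni}$ equals $W(U,b')$, where $b_{kj}'=a_{ki}M_{ij}e_k$. Let $c=\E(\eta_{ki}G_k)$ and $\tilde G_k=G_k-\eta_{ki}c$. The $\tilde G_k$ are independent of $(\eta_{ki})_k$, hence of $b'$. Their covariance $\Sigma-cc^T$ is admissible, and its positivity gives $\|c\|\le1$ and $|c_j|\le s_j$.

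Convexity and the doubling property of $\phi$ imply $\phi(x+ty)\lesssim\phi(x)+|t|\phi(y)$ for $|t|\le1$. Thus $z(G_k)_j\lesssim z(\tilde G_k)_j+|c_j|\phi(\eta_{ki})$. Let $\tilde U_k=u_k(\tilde G_k)$. Using linearity in the first case for $u_k$, and \eqref{eq:contr} conditionally on $G$ in the second, we obtain
\[
\|W(U,b')\|_{L^r}\lesssim\|W(\tilde U,b')\|_{L^r}+\|E\|_{L^r},
\]
where $E$ is a matrix with $|E_{jk}|\lesssim a_{ki}|M_{ij}c_j|\phi(\eta_{ki})$. The Frobenius norm of $E$ is $\lesssim\|M\|_\infty R$. Moreover,
\[
\alpha_1(b')\le a_*\nu,\qquad\alpha_2(b')\le\|M\|_\infty R,\qquad\alpha_3(b')\le a_*\|M\|_\infty .
\]
Apply Lemma~\ref{lem:linear} conditionally on $(\eta_{ki})_k$, and use \eqref{eq:budget} and \eqref{eq:moments}. This gives $\|W(U,b')\|_{L^r}\lesssim L\nu+\sqrt n\|M\|_\infty$. Taking the maximum over $i$ and recalling that $\alpha_3\le\alpha_2$, we conclude that $\|\alpha_3(b)\|_{L^r}\lesssim L\nu+\sqrt n\rho_0$. By \eqref{eq:budget}, $\sqrt q$ times this is $\lesssim\Delta$.

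\emph{The term $\alpha_1$.} The first inequality in \eqref{eq:pointwise} gives
\[
\alpha_1(b)\lesssim\|[D_{U_k}MS]\|+\|[D_{U_k}MD_{G_k}]\|.
\]
The first summand has $L^r$-norm $\lesssim w+\sqrt n\,\nu$, by Lemma~\ref{lem:linear} and \eqref{eq:block}. To the second we apply \eqref{eq:MP} conditionally on $\eps$. The mean of each block is $M\odot\Sigma$ in the first case. In the second case it is $0$, because $z$ is even. So the mean term is at most $\sqrt n\,\nu$, by \eqref{eq:schur}. The derivative term is
\[
[D_{U_k}MD_{G_k'}]+[D_{G_k'}B_k],\qquad B_k=u_k'(G_k)MD_{G_k},
\]
where $G'$ is an independent copy of $G$. We bound both parts conditionally on $(G,\eps)$.

For the first part, apply \eqref{eq:diag} to the vectors $m_i\odot U_k$, whose norms are at most $a_*(\nu+N)$. The resulting bound is $\|[D_{U_k}MS]\|+\sqrt r\,a_*(\nu+N)$, which has $L^r$-norm $\lesssim\Delta$. For the second part, Lemma~\ref{lem:series}, \eqref{eq:block} and \eqref{eq:pointwise} give the bound
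\[
\max_k\big(\|SMD_{G_k}\|+\|D_{G_k}MD_{G_k}\|\big)+\nu R+\sqrt r\,a_*N .
\]
By Lemmas~\ref{lem:series} and~\ref{lem:gauss} for a single sample, together with \eqref{eq:schur}, the maximum has $L^r$-norm $\lesssim w+\sqrt r(\nu+\sqrt r\rho_0)$. All three terms are thus $\lesssim\Delta$ in $L^r$, by \eqref{eq:budget} and \eqref{eq:moments}.
\end{proof}

The last preparation controls the error made in passing from $\bar X_k$ to $G_k$.

\begin{lemma}\label{lem:cov}
Let $G_k$ and $\cF_k$ be as in \eqref{eq:model}, and let $H_k=\Cov(z(G_k),U_k\,|\,\cF_k,\eps_k)$ be the conditional cross-covariance matrix. Then $\cN(H_k)\lesssim\Delta$.
\end{lemma}

\begin{proof}
Put $b_{ki}=s_i^{-1}m_i\odot H_k^Te_i$. These vectors are independent across $k$. By \eqref{eq:contr} and Lemma~\ref{lem:series} with $\Gamma=S^2$,
\[
\cN(H_k)\lesssim\|\alpha_1(b)+\alpha_2(b)+\sqrt q\,\alpha_3(b)\|_{L^q}.
\]
We bound each term by \eqref{eq:Ros}, which requires uniform bounds and second moments.

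Let $\Lambda=\E(a_*^2|\cF_1,\dots,\cF_n)$, so that $\|\Lambda\|_{L^q}\lesssim L^2$. By \eqref{eq:poincare}, the conditional variances of $\langle z(G_k),y\rangle$ and $\langle U_k,y\rangle$ are at most $\Lambda\|y\|^2$. For $y=e_j$ they are at most $\Lambda s_j^2$. By Cauchy--Schwarz,
\[
\|H_k^Te_i\|\le\Lambda s_i,\qquad\|H_ke_j\|\le\Lambda s_j,\qquad|(H_k)_{ij}|\le\Lambda s_is_j .
\]
Hence $\|b_{ki}\|\le\Lambda\rho_0$. By \eqref{eq:CS}, also $\|\sum_is_i^2b_{ki}b_{ki}^T\|^{1/2}=\|M\odot H_k\|\le\Lambda\nu$.

Next, $\|z(G_k)_j\|_{L^4}$ and $\|U_{kj}\|_{L^4}$ are $\lesssim s_j$. Also $\|\langle U_k,y\rangle\|_{L^4}\lesssim\|y\|$, where in the second case we use Khintchine's inequality. Two applications of Cauchy--Schwarz give
\[
\E\langle b_{ki},y\rangle^2\le s_i^{-2}\|z(G_k)_i\|_{L^4}^2\|\langle U_k,m_i\odot y\rangle\|_{L^4}^2\lesssim\|m_i\odot y\|^2 .
\]
For $y=e_j$ the middle expression is $\lesssim M_{ij}^2s_j^2$. It follows that
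\[
\E\|b_{ki}\|^2\lesssim\nu^2,\qquad\|\E b_{ki}b_{ki}^T\|\lesssim\rho_0^2,\qquad\Big\|\sum_is_i^2\,\E b_{ki}b_{ki}^T\Big\|\lesssim\nu^2 .
\]
Now \eqref{eq:Ros} bounds the $L^q$-norms of $\alpha_1(b)$ and $\alpha_2(b)$ by a multiple of $(\sqrt n+\sqrt qL^2)\nu$, and that of $\alpha_3(b)$ by a multiple of $(\sqrt n+\sqrt qL^2)\rho_0$. Since $\sqrt qL^2\le\sqrt n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Assume \eqref{eq:model}, and put $\bar z_k=\E(z(G_k)|\cF_k)$ and $\bar u_k=\E(U_k|\cF_k,\eps_k)$. By convexity, $0\le z(\bar X_k)\le\bar z_k$ in each coordinate. In the first case $\bar u_k=\bar X_k$, and in the second $\bar u_k=\eps_k\odot\bar z_k$. Apply \eqref{eq:contr} to the signs $\eps'$, and in the second case also to $\eps$. Since $\bar z_k\bar u_k^T=\E(z(G_k)U_k^T|\cF_k,\eps_k)-H_k$, Jensen's inequality then gives
\[
\cN\big(z(\bar X_k)u_k(\bar X_k)^T\big)\le\cN(\bar z_k\bar u_k^T)\le\cN\big(z(G_k)U_k^T\big)+\cN(H_k).
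\]
The last term is $\lesssim\Delta$ by Lemma~\ref{lem:cov}. The other term is the $L^q$-norm of $\sum_kD_{\eps_k'\odot z(G_k)}MD_{U_k}$, to which we apply \eqref{eq:MP} conditionally on all signs. By the product rule the derivative has two parts. One has the form treated in Lemma~\ref{lem:bilinear}. So does the transpose of the other, with $\eps'$ in the role of $\eps$.

For the mean term, write $\E_G(z(G_k)U_k^T)=(\E z(G_k))(\E_GU_k)^T+H_k^0$. Lemma~\ref{lem:cov} for the trivial $\sigma$-algebra gives $\cN(H_k^0)\lesssim\Delta$. Finally, by Jensen's inequality and \eqref{eq:contr},
\[
\cN\big((\E z(G_k))(\E_GU_k)^T\big)\lesssim\Big\|\sum_kD_{G_k''}MD_{U_k}\Big\|_{L^q},
\]
where the $G_k''\sim N(0,S^2)$ are independent of everything else. This is $\lesssim\Delta$ by Lemma~\ref{lem:bilinear} with $h_{ki}=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

Condition on the first $n$ samples and their dithers, and suppose that the event of Lemma~\ref{lem:scales} holds. Choose $C'=C'(K)\ge1$ with $\lambda_i\le C'\max\{\sigma_i,\bar\sigma/p\}$, and put $s_i=\max\{\sigma_i,\lambda_i/C'\}$. Then
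\[
0<s_i\le\bar\sigma\le1,\qquad\sigma_i\le s_i\le\sigma_i+\bar\sigma/p,\qquad\lambda_i\simeq_Ks_i .
\]
We use Section~\ref{sec:noise} with this $s$ and $q=2\theta$.

Let $\xi_k=Y_k-X_k$ and $Z_k=z(\bar X_k)$. Conditionally on the samples, the pairs $(\xi_{ki},V_{ki}-X_{ki}^2)$ are independent and centered. By \eqref{eq:unbiased} and the doubling property of $\phi$,
\[
|\xi_{ki}|\lesssim_KZ_{ki},\qquad|V_{ki}-X_{ki}^2|\lesssim_KZ_{ki}^2 .
\]
Let $M'$ and $M''$ be the off-diagonal and diagonal parts of $M$. Replacing $M$ by either of them increases $\Delta$ by a factor of at most $2$. We have
\[
nM\odot(\hat\Sigma_n-\Sigma_n)=\sum_k\big(D_{\xi_k}M'D_{X_k}+D_{X_k}M'D_{\xi_k}\big)+\sum_kD_{\xi_k}M'D_{\xi_k}+\sum_{k,i}(V_{ki}-X_{ki}^2)M_{ii}e_ie_i^T .
\]
We treat the three sums conditionally on the samples, losing only constants that depend on $K$.

In the first sum, the two parts are transposes of each other, and \eqref{eq:contr} replaces $\xi_k$ by $\eps_k'\odot Z_k$. This leads to the first case of Lemma~\ref{lem:noise} for $M'$. The second sum is a quadratic form without diagonal terms in independent centered variables. By the decoupling inequality \cite[Theorem 8.11]{FR}, replacing one factor $\xi$ by a conditionally independent copy costs a factor of at most $4$ in $L^q$. Two applications of \eqref{eq:contr} then lead to the second case of Lemma~\ref{lem:noise} for $M'$. In the third sum, \eqref{eq:contr} replaces $V_{ki}-X_{ki}^2$ by $\eps_{ki}'\eps_{ki}Z_{ki}^2$, which leads to the second case for $M''$. Altogether,
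\[
\|M\odot(\hat\Sigma_n-\Sigma_n)\|_{L^q}\lesssim_K\Delta/n .
\]

Since $\|S-D_\sigma\|\le\bar\sigma/p$ and $\|M\|\le p\|M\|_\infty$,
\[
\nu\le\|D_\sigma M\|_{1\to2}+\bar\sigma\|M\|_\infty,\qquad w\le\|D_\sigma MD_\sigma\|+2\bar\sigma\|M\|_\infty .
\]
Both $\bar\sigma\|M\|_\infty$ and $\rho_0$ are at most $\min\{\|M\|_\infty,\bar\sigma\|M\|_{1\to2}\}$. Hence $\Delta/n\lesssim\cE(\theta)$, even with $\|M\|_\infty$ in place of $\gamma(M)$. The other term in \eqref{eq:split} is bounded by Theorem~\ref{thm:sample}, or by Lemma~\ref{lem:gauss} if $X$ is Gaussian. By Markov's inequality, the error exceeds $e$ times its $L^q$-norm with conditional probability at most $e^{-2\theta}$. The total failure probability is at most $2e^{-2\theta}\le e^{-\theta}$. \qed

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

It suffices to prove the lower bound for each of the two summands separately. We use the two-point method and Assouad's argument; see \cite[Chapter 2]{Tsy}. Suppose that $\Sigma,\Sigma'\succeq\frac78I$, and that $\Sigma-\Sigma'$ has rank at most two and norm $t\le1/4$. If $x_j$ are the eigenvalues of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$, then
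\begin{equation}\label{eq:KL}
\mathrm{KL}\big(N(0,\Sigma),N(0,\Sigma')\big)=\tfrac12\sum_j\big(x_j-\log(1+x_j)\big)\le(8t/7)^2\le2t^2 .
\end{equation}

\emph{The term involving $\theta$.} Let $\delta=\frac14\sqrt{\theta/n}\le\frac14$. Choose a symmetric $A$ with $\|A\|=1$ and $\|M\odot A\|=\gamma(M)$, and put
\[
P_\pm=\tfrac{1\pm\delta}2N(0,I+A/2)+\tfrac{1\mp\delta}2N(0,I-A/2).
\]
The covariance matrices are $I\pm\delta A/2$. In each unit direction, the $\psi_2$-norm is at most $2$ and the $L^2$-norm is at least $2^{-1/2}$. So $P_\pm\in\mathcal P$. Revealing the mixture component can only increase the divergence, whence $\mathrm{KL}(P_+,P_-)\le\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. The two targets are at distance $\delta\gamma(M)$. By the Bretagnolle--Huber inequality, under one of $P_\pm$ the error is at least $\delta\gamma(M)/2$ with probability at least $\frac14e^{-4n\delta^2}=\frac14e^{-\theta/4}$. For $\theta\ge2$ this exceeds $e^{-\theta}$.

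In the Gaussian case, pick $i,j$ with $|M_{ij}|=\|M\|_\infty$. Let $A$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. By \eqref{eq:KL}, the same argument applies to $P_\pm=N(0,I\pm\delta A/2)$.

\emph{The term $\|M\|_{1\to2}$.} Let $m_j$ be a column of largest Euclidean norm. If $|M_{jj}|\ge\|m_j\|/2$, the first part already gives the claim. Otherwise, let $\mathcal I$ index the $\min\{n,p-1\}$ largest values of $|M_{ij}|$ with $i\ne j$, and let $x$ be their sum. Any remaining off-diagonal entries are at most $x/n$ in absolute value. Their squares therefore sum to at most
\[
\frac xn\big(\|M\|_{1\to1}-x\big)\le\frac{\|M\|_{1\to1}^2}{4n}\le\frac{\|m_j\|^2}4 .
\]
Hence $v:=\sum_{i\in\mathcal I}M_{ij}^2\ge\|m_j\|^2/2$.

Let $\delta=1/(8\sqrt n)$. Draw $\omega$ uniformly from $\{-1,1\}^{\mathcal I}$ and sample from $N(0,\Sigma_\omega)$, where
\[
\Sigma_\omega=I+\delta\sum_{i\in\mathcal I}\omega_i(e_ie_j^T+e_je_i^T).
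\]
Since $\|\Sigma_\omega-I\|\le1/8$, these distributions belong to $\mathcal P$. If $\omega$ and $\omega'$ differ in one coordinate, then by \eqref{eq:KL} the laws of the $n$ samples have divergence at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Thus $\hat\omega_i=\sign(M_{ij}T_{ij})$ differs from $\omega_i$ with probability at least $3/8$. The variable $\Xi=v^{-1}\sum_{i\in\mathcal I}M_{ij}^21_{\{\hat\omega_i\ne\omega_i\}}$ lies in $[0,1]$ and has mean at least $3/8$. So $\bP(\Xi\ge1/8)\ge1/4>e^{-\theta}$, and the same inequality holds for some fixed $\omega$. On the event $\Xi\ge1/8$,
\[
\|T-M\odot\Sigma_\omega\|\ge\|(T-M\odot\Sigma_\omega)e_j\|\ge\delta\sqrt{v\,\Xi}\ge\frac{\|M\|_{1\to2}}{32\sqrt n}.
\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

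\bibitem{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44(4):2479--2506, 2016.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22(4):366--389, 1976.

\bibitem{CZZ} T.~T. Cai, C.-H. Zhang, and H.~H. Zhou. Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.}, 38(4):2118--2144, 2010.

\bibitem{CN} J.~Chen and M.~K. Ng. A parameter-free two-bit covariance estimator with improved operator norm error rate. arXiv:2308.16059, 2023.

\bibitem{CWNW} J.~Chen, C.-L. Wang, M.~K. Ng, and D.~Wang. High dimensional statistical estimation under uniformly dithered one-bit quantization. \emph{IEEE Trans. Inform. Theory}, 2023.

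\bibitem{CGT} R.~Y. Chen, A.~Gittens, and J.~A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference}, 1(1):2--20, 2012.

\bibitem{DM} S.~Dirksen and J.~Maly. Tuning-free one-bit covariance estimation using data-driven dithering. arXiv:2307.12613, 2023.

\bibitem{DMR} S.~Dirksen, J.~Maly, and H.~Rauhut. Covariance estimation under one-bit quantization. \emph{Ann. Statist.}, 50(6):3538--3562, 2022.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{HST} D.~M. Hua, A.~Song, and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

\bibitem{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23(1):110--133, 2017.

\bibitem{LS} I.~Lau and J.~Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

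\bibitem{LV} E.~Levina and R.~Vershynin. Partial estimation of covariance matrices. \emph{Probab. Theory Related Fields}, 153:405--419, 2012.

\bibitem{Lew} A.~Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{J. Econometrics}, 97(1):145--177, 2000.

\bibitem{LML} A.~Lewbel, D.~McFadden, and O.~Linton. Estimating features of a distribution from binomial data. \emph{J. Econometrics}, 162(2):170--188, 2011.

\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

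\end{thebibliography}

\end{document}
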